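\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\dist}{\mathit{dist}}

\begin{document}

\title{A Short Proof for Optimal Partition of a Tree with Social Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Optimal Partition of a Tree}
\institute{}
\maketitle

\begin{abstract}
{\sf MaxSWP} asks for a partition of a graph with maximum social welfare, where the utility of a vertex is the sum of its reciprocal distances within its coalition, divided by the size of the coalition. Okubo, Hanaka and Ono showed that the problem is solvable in linear time on trees, counting arithmetic operations at unit cost. We give a short and self-contained proof of this theorem. First, one counting inequality replaces the classification of trees by diameter, and shows that stars and four-vertex paths suffice as coalitions. Then, one recurrence with one value per vertex finds an optimal partition.

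\keywords{graph algorithm \and tree \and social distance game \and social welfare}
\end{abstract}

\section{Introduction}
In a social network, a person benefits from friends and also, to a smaller extent, from people who are a few links away. A method for dividing the network into groups should take both into account. The social distance games of Br\^anzei and Larson~\cite{BL} do so by giving each person the sum of the reciprocal distances to the other members of the group, divided by the size of the group. The problem of finding a partition that maximizes the total of these utilities is called {\sf MaxSWP}.

Okubo, Hanaka and Ono~\cite{OHO} proved that {\sf MaxSWP} is solvable in linear time on trees. Because the objective function is nonlinear, their proof needs a considerable amount of calculation. It treats trees of diameter at most $2$, exactly $3$, exactly $4$ and at least $5$ separately, and examines the surviving small trees one at a time. After six lemmas, the remaining coalitions are stars, the path $P_4$ and a five-vertex tree $T^3_5$. These are assembled by a dynamic program with nine types of states, each with its own recurrence.

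\subsection{Our contribution}
We give a simpler proof of the same theorem, for all trees and with the same convention that an arithmetic operation or comparison takes constant time. The proof has two steps.

The first step rests on the constant $1/6$. Call the social welfare of a coalition minus half its size its \emph{surplus}. A subtree that is not a star has surplus at most $1/6$, whatever its size and diameter. On the other hand, every subtree with at least three vertices can be divided into stars and copies of $P_4$ with total surplus at least $1/6$. Hence no other coalition is needed, and in particular the algorithm need not consider $T^3_5$.

The second step chooses each coalition as a whole at its highest vertex. Therefore we do not record partial coalitions or the position of a vertex in them, and a single recurrence takes the place of the nine.

The only result that we use without proof is linear-time selection~\cite{BFPRT}, which is also used in~\cite{OHO}. The characterizations of optimal coalitions in trees and of optimal partitions of paths given in~\cite{OHO} follow as corollaries.

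\subsection{Related work}
{\sf MaxSWP} is NP-hard on $4$-regular graphs~\cite{OHO}; that theorem is independent of the one for trees, and we do not revisit it. Algorithms on tree-like graphs are known for related objectives. Ganian et al.~\cite{GHKRSS} treat social distance games without the division by the coalition size, and Hanaka, Ikeyama and Ono~\cite{HIO} treat fractional hedonic games, where only neighbors contribute to the utility. For the theorem considered here, the proof in~\cite{OHO} is the only earlier one that we know.

Several of our tools come from earlier work. The comparison of social welfare with half the number of vertices appears in~\cite{BL,OHO}. The sum of reciprocal distances of a graph is known as its Harary index, and bounds and extremal trees for it are well studied~\cite{DZT,IYF}. Lemma~\ref{lem:surplus} is a bound of this kind, and we do not claim the inequality itself as new. Cutting an edge that leaves at least two vertices on each side is used for fractional hedonic games in~\cite{HIO}.

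Our recurrence is the classical one for packing subtrees of a tree, due to B\'ar\'any, Edmonds and Wolsey~\cite{BEW}; see also the hierarchical outcomes of Demange~\cite{Demange}. Choosing the leaves of a star by binary search with selection is an idea of~\cite{OHO}. We include proofs of both.

\bigskip
Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:tree} contains the entire proof of the theorem. The two corollaries marked with (*) are not used in that proof, and are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Terminologies}
Throughout, $T=(V,E)$ is a tree with $n$ vertices. For $C\subseteq V$, let $T[C]$ be the induced subgraph and $\dist_C(u,v)$ the distance in $T[C]$, which is $\infty$ between different components. A nonempty set $C$ is \emph{connected} if $T[C]$ is connected. The path with $k$ vertices is written $P_k$. A \emph{star} is a tree in which some vertex, its \emph{center}, is adjacent to all the others. Thus $P_1$ and $P_2$ are stars, and a tree that is not a star contains $P_4$. For a function $y$ on vertices, we write $y(S)=\sum_{v\in S}y(v)$.

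\subsection{Coalition and Surplus}
A \emph{coalition} is a nonempty subset of $V$. Following~\cite{BL}, the \emph{utility} of a member $v$ of a coalition $C$ is
\[
U(v,C)=\frac{1}{|C|}\sum_{u\in C\setminus\{v\}}\frac{1}{\dist_C(u,v)},
\]
where $1/\infty=0$. Let $\varphi(C)=\sum_{v\in C}U(v,C)$. The \emph{social welfare} of a partition $\mathcal C$ of $V$ is $\sum_{C\in\mathcal C}\varphi(C)$, and {\sf MaxSWP} asks for a partition that maximizes it. Such a partition is \emph{optimal}.

We define the \emph{surplus} of a coalition by
\[
\sigma(C)=\varphi(C)-\frac{|C|}{2}.
\]
The total surplus of a partition of $V$ is its social welfare minus $n/2$, so we may maximize the total surplus instead.

If we replace a coalition by its components, the sum in each $U(v,C)$ is unchanged and the denominator $|C|$ does not increase. This gives the following observation, which is also made in~\cite{OHO}.

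\begin{proposition}\label{prop:conn}
Some optimal partition consists of connected coalitions.
\end{proposition}

\section{Optimal partition of a tree}\label{sec:tree}
We call a coalition a \emph{piece} if it induces a star or $P_4$. We first show that pieces suffice, and then find a best partition into pieces.

\subsection{Social welfare of subtrees}

\begin{lemma}\label{lem:surplus}
Let $C$ be a connected coalition of size $k$. If $T[C]$ is a star, then $\sigma(C)=1/2-1/k$. Otherwise $\sigma(C)\le 1/6$, and equality holds for $P_4$.
\end{lemma}

\begin{proof}
An unordered pair of vertices of $C$ at distance $d$ contributes $2/d$ to $k\varphi(C)$. This is $2$ for each of the $k-1$ edges, $1$ for $d=2$, and at most $2/3$ for $d\ge3$. Let $q$ be the number of pairs with $d\ge3$. Then $k\varphi(C)\le\binom k2+(k-1)-q/3$, that is,
\begin{equation}\label{eq:count}
\sigma(C)\le\frac12-\frac{q+3}{3k},
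\end{equation}
with equality exactly when $T[C]$ has diameter at most $3$. This gives the values for a star ($q=0$) and for $P_4$ ($q=1$).

If $T[C]$ is not a star, it contains $P_4$. Deleting the middle edge $e$ of this path divides $C$ into connected sets $A$ and $B$ of sizes $a\ge b\ge2$. A vertex of $A$ and a vertex of $B$ are at distance at least $3$ if neither is an end of $e$. Hence
\[
q\ge(a-1)(b-1)=(a-2)(b-2)+k-3\ge k-3,
\]
and (\ref{eq:count}) gives $\sigma(C)\le1/2-1/3=1/6$.
\qed\end{proof}

\begin{lemma}\label{lem:split}
Every connected coalition $C$ with $|C|\ge3$ has a partition into pieces with total surplus at least $1/6$. Consequently, some optimal partition of $T$ consists of pieces.
\end{lemma}

\begin{proof}
We use induction on $|C|$. If $C$ is a piece, then $\sigma(C)\ge1/6$ by Lemma~\ref{lem:surplus}. Otherwise $T[C]$ is not a star and $|C|\ge5$, so the division in the previous proof has $|A|\ge3$ and $|B|\ge2$. The induction hypothesis applies to $A$. It also applies to $B$ unless $|B|=2$, in which case $B$ is a piece of surplus $0$. This proves the first claim.

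Now take an optimal partition into connected coalitions. A coalition that is not a piece has surplus at most $1/6$ by Lemma~\ref{lem:surplus}, so we can replace it by pieces without loss.
\qed\end{proof}

This is all that the algorithm needs. By looking at the cases of equality, we also recover the characterizations of~\cite{OHO}. Here $T^3_5$ is the tree with five vertices and diameter $3$.

\begin{corollary}[*]\label{cor:tree}
If $n\ge2$, every coalition of every optimal partition of $T$ induces $P_4$, $T^3_5$, or a star with at least two vertices.
\end{corollary}

\begin{corollary}[*]\label{cor:path}
For $n\ge2$, a partition of $P_n$ is optimal if and only if each coalition induces $P_2$, $P_3$ or $P_4$, and exactly $\lfloor n/3\rfloor$ coalitions have at least three vertices.
\end{corollary}

\subsection{Algorithm}
Root $T$ at any vertex. A connected coalition has a unique vertex closest to the root, called its \emph{top}, and its other vertices are descendants of the top. The algorithm makes two passes.
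\begin{enumerate}
\item Visit the vertices, children before parents. At $v$, compute the \emph{price}
\begin{equation}\label{eq:price}
y(v)=\max\bigl\{\sigma(C)-y(C\setminus\{v\}) \bigm| C\text{ is a piece with top }v\bigr\},
\end{equation}
and store a piece $C_v$ that attains the maximum.
\item Visit the vertices, parents before children. At $v$, output $C_v$ unless $v$ belongs to a piece that has already been output.
\end{enumerate}
The price is well defined, since $\{v\}$ is a piece and the right side of (\ref{eq:price}) involves only prices of proper descendants of $v$. For example, on $P_6$ rooted at one end, the prices from the other end are $-1/2$, $1/2$, $1/6$, $0$, $0$, $1/6$.

\begin{lemma}\label{lem:correct}
The output is an optimal partition of $T$.
\end{lemma}

\begin{proof}
The output covers $V$. Suppose that $C_u$ is output before $C_v$ and both contain a vertex $x$. Both $u$ and $v$ lie on the path from the root to $x$, and $u$ is visited first, so $v$ lies on the path from $u$ to $x$. Since $C_u$ is connected, it contains $v$, and $C_v$ would not be output. Thus the output is a partition.

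By (\ref{eq:price}), every piece $C$ satisfies $\sigma(C)\le y(C)$, with equality for each $C_v$. Hence every partition into pieces has total surplus at most $y(V)$, and the output attains $y(V)$. It is optimal by Lemma~\ref{lem:split}.
\qed\end{proof}

It remains to evaluate (\ref{eq:price}) quickly. For stars we use the fact that an element of any given rank among $d$ numbers can be found in $O(d)$ time~\cite{BFPRT}.

\begin{lemma}\label{lem:select}
Given an integer $s\ge1$ and a set $W$ of $d$ vertices with their prices, a set $S\subseteq W$ that minimizes $y(S)+1/(s+|S|)$ can be found in $O(d+1)$ time.
\end{lemma}

\begin{proof}
Let $y_1\le\dots\le y_d$ be the prices, with ties broken in a fixed way; we do not compute this order. Among the sets of size $j$, the first $j$ vertices are best. Passing from $j-1$ to $j$ changes the objective by
\[
y_j-\frac{1}{(s+j-1)(s+j)},
\]
which increases with $j$. Thus it is optimal to accept exactly the vertices whose change is negative.

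Select a median of the undecided vertices. Its index $j$ is its rank among them plus the number of vertices accepted so far. If its change is negative, accept it and all undecided vertices before it. Otherwise, reject it and all undecided vertices after it. Each such round at least halves the undecided set, so all rounds take $O(d+d/2+\cdots)=O(d)$ time.
\qed\end{proof}

We now list the pieces with top $v$.
\begin{description}
\item[Stars.] These are the sets $\{v,c\}\cup S$, where the center $c$ is $v$ or a child of $v$, and $S$ is a set of children of $c$. The surplus is $1/2-1/(s+|S|)$, where $s=1$ if $c=v$ and $s=2$ otherwise. Hence, for each $c$, Lemma~\ref{lem:select} applied to the children of $c$ finds the best $S$.
\item[Paths $P_4$.] If $v$ is an end, the piece is the path from $v$ to a great-grandchild. Otherwise, it is the path from $v$ to a grandchild, together with a child of $v$ not on this path. A cheapest such child is best, and we can take it from the two cheapest children of $v$, which we find once. Hence we examine at most one candidate for each grandchild and each great-grandchild.
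\end{description}
Therefore the time to compute $y(v)$ and $C_v$ is linear in the number of vertices at most three levels below $v$ in its subtree, including $v$ itself. Each vertex is counted for at most four choices of $v$, so the first pass takes $O(n)$ time. The second pass also takes $O(n)$ time, because the output pieces are disjoint. Together with Lemma~\ref{lem:correct}, this proves the theorem.

\begin{theorem}[Okubo, Hanaka and Ono~\cite{OHO}]\label{th:main}
An optimal partition of any tree with $n$ vertices can be computed in $O(n)$ time, counting arithmetic operations and comparisons at unit cost.
\end{theorem}

\begin{thebibliography}{9}

\bibitem{BEW}
B\'ar\'any, I., Edmonds, J., Wolsey, L.A.: Packing and covering a tree by subtrees. Combinatorica \textbf{6}(3), 221--233 (1986)

\bibitem{BFPRT}
Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L., Tarjan, R.E.: Time bounds for selection. Journal of Computer and System Sciences \textbf{7}(4), 448--461 (1973)

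\bibitem{BL}
Br\^anzei, S., Larson, K.: Social distance games. In: IJCAI 2011, pp. 91--96 (2011)

\bibitem{DZT}
Das, K.C., Zhou, B., Trinajsti\'c, N.: Bounds on Harary index. Journal of Mathematical Chemistry \textbf{46} (2009)

\bibitem{Demange}
Demange, G.: On group stability in hierarchies and networks. Journal of Political Economy \textbf{112}(4), 754--778 (2004)

\bibitem{GHKRSS}
Ganian, R., Hamm, T., Knop, D., Roy, S., Schierreich, \v{S}., Such\'y, O.: Maximizing social welfare in score-based social distance games. arXiv:2312.07632 (2023)

\bibitem{HIO}
Hanaka, T., Ikeyama, A., Ono, H.: Maximizing utilitarian and egalitarian welfare of fractional hedonic games on tree-like graphs. arXiv:2310.05139 (2023)

\bibitem{IYF}
Ili\'c, A., Yu, G., Feng, L.: The Harary index of trees. arXiv:1104.0920 (2011)

\bibitem{OHO}
Okubo, M., Hanaka, T., Ono, H.: Optimal partition of a tree with social distance. arXiv:1809.03392 (2018)

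\end{thebibliography}

\appendix
\section{Omitted proofs in Section~\ref{sec:tree}}

\begin{proof}[of Corollary~\ref{cor:tree}]
Let $\mathcal C$ be an optimal partition, and let $\mathcal C'$ be the optimal partition obtained by replacing each coalition by its components. Suppose that $\{v\}\in\mathcal C'$, and let $C\in\mathcal C'$ contain a neighbor of $v$. By Lemma~\ref{lem:surplus}, $\sigma(\{v\})=-1/2$ and $\sigma(C)<1/2$, so their sum is negative. However, the connected set $C\cup\{v\}$ has a partition with nonnegative total surplus, by Lemma~\ref{lem:surplus} if its size is $2$ and by Lemma~\ref{lem:split} otherwise. This contradicts optimality. Hence every vertex has positive utility. Dividing a disconnected coalition of $\mathcal C$ would then strictly increase the social welfare, so $\mathcal C=\mathcal C'$.

Now let $C\in\mathcal C$ be a coalition that is not a piece, and divide it at an edge $e$ into $A$ and $B$ with $|A|\ge3$ and $|B|\ge2$ as before. By optimality, no partition of $C$ has total surplus greater than $\sigma(C)\le1/6$. Lemma~\ref{lem:split} therefore forces $|B|=2$ and $\sigma(C)=1/6$. Thus (\ref{eq:count}) holds with equality, and $T[C]$ has diameter $3$. It follows that $T[A]$ is a star centered at an end of $e$. Finally, $1/6\ge\sigma(A)+\sigma(B)=1/2-1/|A|$ gives $|A|=3$, so $T[C]$ is $T^3_5$.
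\qed\end{proof}

\begin{proof}[of Corollary~\ref{cor:path}]
By Corollary~\ref{cor:tree}, an optimal partition uses only $P_2$, $P_3$ and $P_4$, whose surpluses are $0$, $1/6$ and $1/6$. Thus we have to maximize the number of coalitions with at least three vertices, which is at most $\lfloor n/3\rfloor$. This bound is attained by copies of $P_3$, together with one $P_4$ if $n\equiv1\pmod3$ and one $P_2$ if $n\equiv2\pmod3$.
\qed\end{proof}

\end{document}
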